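# How Many Convolutions Does a Recurrence Need? A Hyperbolic Law of Sines for ADPTNet

Claude

*Autonomous unpublished manuscript*

## Abstract

Conv-DEER evaluates a recurrent network in parallel by repeated convolution with a fixed kernel. It was introduced for ADPTNet, whose transitions are rotated copies of one diagonal matrix $\Lambda$, and it takes $\Lambda$ as the kernel. This work asks which kernel is best and how quickly any such method can converge.

For every compact family of strict contractions, the optimal error factor per round, uniformly over length and width, is shown to be a circumradius of the family in the hyperbolic geometry of the matrix ball. One convolution per round achieves every rate above this value, and no deterministic query method achieves a lower one. For input-driven ADPTNet with any real or complex spectrum and rotation angles up to $\beta\le\pi/4$, the optimal factor is $\tanh(h/2)$, where
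$$\sinh h=\sinh R\,\sin 2\beta$$
and $R$ is the radius of the smallest Poincaré disc containing the eigenvalues. An explicit diagonal kernel attains it at linear cost in the width. For one published choice of $\Lambda$ and $\beta$, the optimal factor is $0.776$, whereas Conv-DEER can multiply the error by $16$ per round.

**Keywords:** State Space Models · Parallel Simulation · Oracle Complexity · Hyperbolic Geometry

## 1 Introduction

Recurrent networks can be trained efficiently on long sequences when their time steps can be evaluated together. DEER [2] achieves this by refining a guess of the whole trajectory, solving one linear recurrence per iteration. Quasi-DEER [3] lowers the cost by making that recurrence diagonal.

Stan and Rhodes [1] take a further step. Their ADPTNet has transitions $Q_t\Lambda Q_t^{T}$, where $\Lambda$ is fixed and $Q_t$ is a data-dependent rotation through an angle of at most $\beta$. Since every transition has the same eigenvalues, they use $\Lambda$ in place of every Jacobian. Each iteration then becomes a convolution, and the method is called Conv-DEER. They also propose it as a cheap way to evaluate the input-driven, linear version of the layer, whose exact parallel scan requires dense matrices.

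Their experiments show iteration counts rising with $\beta$, with the longest timescale, with the spread of the eigenvalues, and with the inclusion of negative eigenvalues. This prompts a question that arises once the spectrum is prescribed: **given only $\Lambda$ and $\beta$, what is the best kernel, and how many rounds are unavoidable?** For the input-driven layer, all four effects turn out to enter through one side of a hyperbolic right triangle.

**Contributions**

1. A one-line modification of Conv-DEER is given. Its error factor is bounded by the pseudo-hyperbolic distance from the kernel to the transitions (Lemma 1).
2. The optimal rate is determined for every compact family of strict contractions, with no symmetry or normality assumption. Momentum, adaptivity and additional queries cannot improve on a well-chosen fixed kernel (Theorem 1).
3. For ADPTNet, the rate and an optimal kernel are computed for every $\Lambda$ and $\beta$ (Theorem 2).
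4. Existing diagonal DEER variants are shown to miss this rate on a standard spectrum, with or without damping (Lemma 4).

## 2 Background

### 2.1 ADPTNet Transitions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and "unitary" means orthogonal in the real case. States carry the Euclidean norm $|\cdot|$, operators the operator norm $\|\cdot\|$, and sequences the norm $\|x\|^2=\sum_t|x_t|^2$. The recurrence to be evaluated is
$$x_t=M_tx_{t-1}+u_t,\qquad x_0=0,\qquad t=1,\dots,T. \tag{1}$$
Each $M_t$ belongs to a non-empty compact set $\mathcal M\subset\mathbb F^{n\times n}$ of strict contractions.

For diagonal $\Lambda$ with $\|\Lambda\|<1$, define
$$\mathcal M_\infty(\Lambda,\beta)=\{e^{S}\Lambda e^{-S}: S^*=-S,\ \|S\|\le\beta\}.$$
Let $\mathcal M_1(\Lambda,\beta)$ be the subset with $S=\theta(kv^*-vk^*)$, where $k,v$ are orthonormal and $|\theta|\le\beta$. Over $\mathbb R$, these single-plane rotations give the transitions of LinearADPTNet [1]. For complex spectra, keys and values are taken to be complex.

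### 2.2 Parallel Simulation by Convolution

A trajectory guess $s$, with $s_0=0$, has residual $\mathrm{res}_t=M_ts_{t-1}+u_t-s_t$. The *plain iteration* with kernel $A$ replaces $s$ by $s'$, where
$$s'_t-s_t=A(s'_{t-1}-s_{t-1})+\mathrm{res}_t. \tag{2}$$
The correction is the convolution of the residual with $(I,A,A^2,\dots)$. Conv-DEER takes $A=\Lambda$. On (1), Forward-DEER and Quasi-DEER use the diagonal of $M_t$ at step $t$. Damping multiplies the kernel by a scalar [1, 3].

### 2.3 Hyperbolic Geometry

The Poincaré distance on the unit disc satisfies
$$\tanh\frac{\operatorname{dist}(\lambda,\mu)}2=\left|\frac{\lambda-\mu}{1-\bar\mu\lambda}\right|,\qquad 
\sinh\frac{\operatorname{dist}(\lambda,\mu)}2=\frac{|\lambda-\mu|}{\sqrt{(1-|\lambda|^2)(1-|\mu|^2)}}. \tag{3}$$
For strict contractions $A$ and $M$, the first expression extends to the *pseudo-hyperbolic distance* $\delta(A,M)=\|\phi_A(M)\|$, where
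$$\phi_A(M)=(I-AA^*)^{-1/2}(M-A)(I-A^*M)^{-1}(I-A^*A)^{1/2}.$$

The map $\phi_A$ is a holomorphic automorphism of the open unit ball of $\mathbb C^{n\times n}$ [6]. Together with the Schwarz lemma, this gives the **Schwarz–Pick inequality**: every holomorphic map $\Phi$ from this ball to the open unit ball of $\mathbb C^{m\times m}$ satisfies $\delta(\Phi(A),\Phi(M))\le\delta(A,M)$.

The *waves* of a pair $(x,y)$ relative to $A$ are
$$p=(I-A^*A)^{-1/2}(x-A^*y),\qquad q=(I-AA^*)^{-1/2}(y-Ax).$$
Expanding, and using $A^*(I-AA^*)^{-1}=(I-A^*A)^{-1}A^*$, gives
$$|p|^2-|q|^2=|x|^2-|y|^2. \tag{4}$$
If $y=Mx$, then $q=\phi_A(M)p$. Therefore
$$\delta(A,M)\le r\iff |q|\le r|p|\ \text{ on the graph of }M. \tag{5}$$

## 3 Related Work

### 3.1 Convergence of Parallel Simulation

Gonzalez et al. [4] relate the convergence of DEER to the largest Lyapunov exponent. The framework in [5] covers approximate Jacobians. For (2), it gives the length-independent factor $\max_t\|M_t-A\|/(1-\|A\|)$. These are guarantees for particular iterations, and they do not identify the best possible rate. Acceleration of waveform iterations with constant coefficients is classical [14].

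### 3.2 Splitting and Acceleration

The iteration in Section 4.1 is of Peaceman–Rachford type [7]. Its closest relatives are Hermitian/skew-Hermitian splitting [8] and the Eyre–Milton scheme for composites [9]. Wave variables and the hyperbolic geometry of contractions are standard in circuit theory [10, 11].

Square-root acceleration under a symmetry assumption is known from [8, 9, 12]. Recent work also extends quantum fast-forwarding to ordered products of non-commuting projections and positive contractions [13]. The square-root scaling for positive spectra in Section 5 is therefore not claimed as new. The contributions here are the exact rate for arbitrary families and its closed form in $\Lambda$ and $\beta$.

### 3.3 Lower Bounds

Theorem 1 uses the resisting oracle of Nemirovski and Yudin [15], with interlocking blocks similar to those of Arjevani and Shamir [16]. Here the blocks are produced by a separation argument, modelled on losslessness proofs in robust control [17]. Theorem 2 is a finite-angle, hyperbolic counterpart of Stampfli's formula $\sup_{\|S\|\le1}\|S\Lambda-\Lambda S\|=2\min_c\|\Lambda-cI\|$ [18].

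## 4 Methods

### 4.1 Centred Conv-DEER

The *centred iteration* reweights each residual before convolving:
$$s'_t-s_t=A(s'_{t-1}-s_{t-1})+(I-AA^*)(I-M_tA^*)^{-1}\,\mathrm{res}_t. \tag{6}$$
Suppose that $A$ is diagonal and $M_t\in\mathcal M_1(\Lambda,\beta)$. Then $M_t-\Lambda$ has rank at most four, so the new factor costs $O(n)$ operations and one $4\times4$ solve per step. No dense matrix is formed.

**Lemma 1.** *Let $\|A\|<1$ and $\delta(A,M_t)\le r$ for all $t$. After $d$ iterations of (6), for every $T$,*
$$\|s^{(d)}-x\|\le C_A\,r^d\,\|s^{(0)}-x\|,\qquad C_A=\frac{(1+\|A\|)^{1/2}}{(1-\|A\|)^{3/2}}.$$

*Proof.* Let $e=s-x$ and $e'=s'-x$, so that $\mathrm{res}_t=M_te_{t-1}-e_t$. Put $N_t=(M_t-A)(I-A^*M_t)^{-1}$. The factor in (6) equals $I+N_tA^*$, and $(I+N_tA^*)M_t-A=N_t$. Hence
$$e'_t-Ae'_{t-1}=N_t(e_{t-1}-A^*e_t). \tag{7}$$
Let $(p_t,q_t)$ be the waves of $(e_{t-1},e_t)$, and define $(p'_t,q'_t)$ likewise. Equation (7) says that $q'_t=\phi_A(M_t)p_t$. Summing (4) over $t$ gives $\|p\|^2-\|q\|^2=-|e_T|^2\le0$. Thus
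$$\|q'\|\le r\|p\|\le r\|q\|.$$
Finally, $(1-\|A\|)\|e\|\le\|q\|\le(1+\|A\|)(1-\|A\|^2)^{-1/2}\|e\|$. ∎

The argument extends to non-linear recurrences $x_t=f_t(x_{t-1})+u_t$ if a local equation is solved at each step.

**Corollary 1.** *Let $\delta(A,M)\le r<1$ on $\mathcal M$. Suppose that each increment $f_t(z)-f_t(z')$ equals $\bar M(z-z')$ for some $\bar M$ in the convex hull of $\mathcal M$, as it does when $f_t$ is $C^1$ with Jacobians in $\mathcal M$. Then the bound of Lemma 1 holds for the iteration*
$$z_t-A^*f_t(z_t)=s_{t-1}-A^*(s_t-u_t),\qquad s'_t=As'_{t-1}+f_t(z_t)-Az_t+u_t.$$

*Proof.* The first equation has a unique solution $z_t$ because $A^*f_t$ is a contraction. Subtracting the equations satisfied by $x$ gives (7), with $M_t$ replaced by the matrix $\bar M$ for the pair $z_t,x_{t-1}$.

For fixed $x$, the function $|q|^2-r^2|p|^2$ is convex in $y$, since its quadratic part is $(I-AA^*)^{-1}(I-r^2AA^*)\succ0$. By (5), $\delta(A,\bar M)\le r$. ∎

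### 4.2 The Optimal Rate for an Arbitrary Family

Lemma 1 suggests placing the kernel at the circumcentre of $\mathcal M$, possibly after a change of basis. Define
$$\rho(\mathcal M)=\inf_{P,A}\ \max_{M\in\mathcal M}\delta(A,PMP^{-1}). \tag{8}$$
The infimum is over matrices with entries in $\mathbb F$ for which $P$ is invertible and $A$ and all $PMP^{-1}$ are strict contractions.

At fixed width, a method could read each $M_t$ in full and run a dense scan. Avoiding this is the purpose of Conv-DEER, so optimality is measured uniformly over width, as follows.

**Wide steps.** A state is an $n\times m$ matrix, with $m$ arbitrary. A *wide step* is a map
$$z\mapsto\sum_iM_i\,z\,E_i,$$
where $M_i\in\mathcal M$ and the $E_i$ are mutually orthogonal projections summing to $I_m$. It is a direct sum of members of $\mathcal M$ in an unknown basis of $\mathbb F^m$. For $\mathcal M_1(\Lambda,\beta)$, it is an ADPTNet transition with each eigenvalue repeated $m$ times and several planes rotated by at most $\beta$.

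**Rounds.** A method knows $\mathcal M$, $T$, $m$ and the inputs. A *query* specifies a time $t$, a state $z$ and any function $\varphi:\mathcal M\to\mathbb F^{n\times n}$. It returns $\sum_i\varphi(M_i)zE_i$ for step $t$. Products, adjoint products and the factor in (6) are all queries.

In each *round*, a method submits a batch of queries whose size is bounded by an arbitrary function of $T$ and $d$. Computation between rounds is unrestricted. Let $\mathcal E(d)$ be the infimum, over deterministic $d$-round methods, of the worst relative error $\|\hat x-x\|/\|x\|$ over all lengths, widths, wide steps and non-zero inputs.

The next lemma turns the absence of a good kernel into the building block of a hard instance.

**Lemma 2.** *Let $0<r<\rho(\mathcal M)$. There are matrices $F_0,F_1,G_0,G_1$ with $n$ rows, where $F_j$ and $G_j$ have the same size, a wide step $\mathbf B$ and a unitary $V$ such that*
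$$\mathbf B\,[F_0,\ rF_1]=[G_0,\ rG_1],\qquad [G_0,\ G_1]=[F_0,\ F_1]\,V\neq0. \tag{9}$$

*Proof.* Let $\mathcal K$ be the convex cone generated by the $2n\times2n$ matrices $gg^*$, where $g=(x,Mx)$ and $M\in\mathcal M$. It is closed because its trace-one section is compact. Write $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$ for the two diagonal $n\times n$ blocks of a matrix $\Sigma$.

The first claim is that there are $\Sigma_0,\Sigma_1\succeq0$ with $\operatorname{tr}(\Sigma_0+\Sigma_1)=1$ and
$$\Sigma_0+r^2\Sigma_1\in\mathcal K,\qquad(\Sigma_0+\Sigma_1)^{\rm in}=(\Sigma_0+\Sigma_1)^{\rm out}. \tag{10}$$

Suppose not. As $\Sigma_0,\Sigma_1$ range over such normalised positive semidefinite pairs and $K$ ranges over $\mathcal K$, the pairs
$$\big(K-\Sigma_0-r^2\Sigma_1,\ \ (\Sigma_0+\Sigma_1)^{\rm in}-(\Sigma_0+\Sigma_1)^{\rm out}\big)$$
form a convex set that misses the origin. It is closed, being the sum of a compact set and a closed cone. Some linear functional, given by a pair of Hermitian matrices $(\Pi,X)$, is therefore strictly positive on it.

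Put $J=\operatorname{diag}(X,-X)$. Taking $K=0$, and separately letting $K$ grow, gives
$$\Pi\prec J,\qquad r^2\Pi\prec J,\qquad \Pi\ge0\ \text{ on the graph of every }M\in\mathcal M. \tag{11}$$
In particular $Z=X-M^*XM\succ0$ for every $M\in\mathcal M$, so $X=\sum_{j\ge0}M^{*j}ZM^j\succ0$. Change basis by $P=X^{1/2}$. Then $J$ becomes the form $|x|^2-|y|^2$, and every $PMP^{-1}$ is a strict contraction.

Since $J-\Pi\succ0$, the forms $J$ and $\Pi$ can be diagonalised simultaneously. Choose such coordinates $(\tilde p,\tilde q)\in\mathbb F^n\times\mathbb F^n$ with $J=|\tilde p|^2-|\tilde q|^2$. By (11), the coefficients of $\Pi$ are below $1$ on $\tilde p$ and below $-r^{-2}$ on $\tilde q$. Hence $|\tilde q|\le r|\tilde p|$ on the graph of every $PMP^{-1}$.

The subspace $\{\tilde q=0\}$ is $n$-dimensional and $J$-positive, so it is the graph of a strict contraction $A$. In terms of the waves of $A$, it equals $\{q=0\}$. Its $J$-orthogonal complement equals both $\{\tilde p=0\}$ and $\{p=0\}$. Decomposing a vector along these two subspaces and using (4) gives $|\tilde p|=|p|$ and $|\tilde q|=|q|$. By (5), $\rho(\mathcal M)\le r$. This contradiction proves (10).

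Now write $\Sigma_0+r^2\Sigma_1=HH^*$, where the $i$-th of the $N$ columns of $H$ lies in the graph of some $M_i\in\mathcal M$. Adding zero columns, assume $N\ge4n$. Set
$$\binom{F_0}{G_0}=\Sigma_0^{1/2},\qquad\binom{F_1}{G_1}=[\Sigma_1^{1/2},\ 0],$$
with $N$ columns in total.

Two matrices $H,H'$ of the same size with $HH^*=H'H'^*$ differ by a unitary right factor. Thus $\left(\begin{smallmatrix}F_0&rF_1\\G_0&rG_1\end{smallmatrix}\right)=HW$ for a unitary $W$. The wide step $\mathbf Bz=\sum_iM_i\,z\,W^*e_ie_i^*W$ satisfies the first part of (9). By the second part of (10), the same fact applies to $[F_0,F_1]$ and $[G_0,G_1]$ and provides $V$. The trace condition makes them non-zero. ∎

**Theorem 1.** *Let $\rho=\rho(\mathcal M)$. For every $r>\rho$ there is a constant $C$ such that, for all $d$,*
$$\rho^{\,d+1}\le\mathcal E(d)\le C\,r^d.$$
*In particular $\mathcal E(d)^{1/d}\to\rho$. The upper bound needs only one query per step and one convolution in each round. It holds with $r=\rho$ whenever the infimum in (8) is attained.*

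*Proof.* For the upper bound, choose $P$ and $A$ in (8) with value at most $r$. Run (6) from $s=0$ in the coordinates $Px$. A wide step is a direct sum of members of $\mathcal M$, and the kernel acts as $A$ on every summand. Lemma 1 therefore applies, with $C=C_A\|P\|\|P^{-1}\|$.

For the lower bound, assume $\rho>0$, fix $0<r<\rho$ and take the data of Lemma 2.

*A chain of blocks.* Divide the columns of the state into levels $0,\dots,L$. Each level has a left part shaped like $F_0$ and a right part shaped like $F_1$. Define a wide step $\mathbf C$ as follows. For each $j<L$, it applies $\mathbf B$ to the left part of level $j$ together with the right part of level $j+1$. It applies a fixed $M_\circ\in\mathcal M$ to the two remaining parts.

Let $\mathbf V$ act as $V$ on every level, and set
$$\mathbf M_t(z)=\mathbf C(z\mathbf V^{1-t})\,\mathbf V^{t-1}.$$
This is a wide step, and each of its projections is supported on at most two adjacent levels.

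*Its trajectory.* Let $\xi_0$ have level $j$ equal to $r^j[F_0,F_1]$, and let $\xi_t=\xi_0\mathbf V^t$. Block $j$ of $\mathbf C$ maps $r^j[F_0,rF_1]$ to $r^j[G_0,rG_1]$. By (9), $\mathbf C\xi_0$ and $\xi_0\mathbf V$ agree on levels $1,\dots,L-1$. Hence $\xi_t-\mathbf M_t\xi_{t-1}$ is supported on levels $0$ and $L$, and its level-$L$ part has norm $O(r^L)$.

Take its level-$0$ part as the input $u_t$. With $\nu=\max_{\mathcal M}\|M\|<1$, the solution of (1) satisfies
$$|x_t-\xi_t|\le\nu^t|\xi_0|+O(r^L),$$
uniformly in $t$. Write $x^{>d}$ for the part of the trajectory on levels above $d$. Since level $j$ of $\xi_t$ has norm proportional to $r^j$,
$$\|x^{>d}\|/\|x\|\to r^{d+1}\qquad\text{as }L,T\to\infty. \tag{12}$$

*Hiding the levels.* Fix $L$, $T$ and a method, and take $m$ large. Embed level $j$ through an $N\times m$ matrix $Y_j$, such that the stacked matrix $Y$ has orthonormal rows. Let every step act as $M_\circ$ on the orthogonal complement. The new trajectory is $x_tY$, and the inputs reveal only $Y_0$. If $(M_i,E_i)$ describe $\mathbf M_t$, a query returns
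$$\varphi(M_\circ)z+\sum_i\big(\varphi(M_i)-\varphi(M_\circ)\big)\,zY^*E_iY.$$
When $zY_j^*=0$ for all $j\ge k$, this answer depends only on $Y_0,\dots,Y_k$.

Choose $Y_k$ after the queries of round $k$ have been submitted. Take its rows orthogonal to those of the earlier $Y_j$ and of all states queried so far. After round $d$, choose the remaining $Y_j$ in the same way, and orthogonal also to the rows of the output. This is possible because the number of rows to avoid is bounded independently of $m$.

All answers are consistent with the completed instance, and the output vanishes on levels above $d$. Its error is therefore at least $\|x^{>d}\|$. Apply (12) and let $r\uparrow\rho$. ∎

### 4.3 The Law of Sines for ADPTNet

Let $c$ and $R$ be the centre and radius of the smallest hyperbolic disc containing the eigenvalues of $\Lambda$. If $R=0$, every transition equals $\Lambda$, so assume $R>0$. Let $\psi(\lambda)=(\lambda-c)/(1-\bar c\lambda)$.

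For $\beta\le\pi/4$, consider the hyperbolic right triangle with hypotenuse $R$ and angle $2\beta$. Its opposite side $h$ and adjacent side $\ell$ satisfy
$$\sinh h=\sinh R\,\sin2\beta,\qquad\tanh\ell=\tanh R\,\cos2\beta. \tag{13}$$

**Theorem 2.** *For $\beta\le\pi/4$,*
$$\rho\big(\mathcal M_1(\Lambda,\beta)\big)=\rho\big(\mathcal M_\infty(\Lambda,\beta)\big)=\tanh(h/2).$$
*The infimum in (8) is attained by $P=I$ and the diagonal kernel*
$$A=\psi^{-1}\!\left(\frac{\tanh(\ell/2)}{\tanh(R/2)}\,\psi(\Lambda)\right). \tag{14}$$
*For $\beta>\pi/4$, the same holds with $h=R$ and $\ell=0$.*

*Proof.* On matrices, $\psi=\phi_{cI}$. It is an automorphism of the ball, preserves $\delta$ and commutes with similarity. It is real when $\Lambda$ is real. One may therefore assume $c=0$. Put $b=\tanh(R/2)$, $a=\tanh(\ell/2)$ and $U=\Lambda/b$, so that $\|U\|=1$ and $A=aU$.

*Upper bound.* Let $Q=e^S$ with $S^*=-S$ and $\|S\|\le\beta\le\pi/4$. Define the unitaries
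$$\tilde U=\begin{pmatrix}U&(I-UU^*)^{1/2}\\(I-U^*U)^{1/2}&-U^*\end{pmatrix},\qquad\tilde Q=Q\oplus I,\qquad W=\tilde Q\,(\tilde U\tilde Q^*\tilde U^*).$$
Each of the two factors of $W$ moves every unit vector by a spherical distance of at most $\beta$. The eigenvalues of $W$ are thus of the form $e^{i\omega}$ with $|\omega|\le2\beta$.

Since $b\tilde Q\tilde U\tilde Q^*=bW\tilde U$, direct substitution gives
$$\phi_{a\tilde U}(b\tilde Q\tilde U\tilde Q^*)=(bW-aI)(I-abW)^{-1}\tilde U.$$
Its norm is at most the maximum of $\tanh\big(\tfrac12\operatorname{dist}(a,be^{i\omega})\big)$ over $|\omega|\le2\beta$. This distance is non-decreasing in $|\omega|$. At $\omega=2\beta$ it equals $h$, because $0$, $a$ and $be^{2i\beta}$ are the vertices of the triangle (13).

Taking the upper-left block is a holomorphic map between balls. Schwarz–Pick now gives $\delta(A,Q\Lambda Q^*)\le\tanh(h/2)$.

*Lower bound.* The origin lies in the convex hull of the eigenvalues of modulus $b$. Otherwise these would lie in an open half-plane bounded by a line through $0$, and moving the centre slightly into it would reduce $R$. Hence there is a unit vector $w$, supported on the corresponding coordinates, with $w^*Uw=0$. For real $\Lambda$, take $w=(e_++ie_-)/\sqrt2$, where $e_\pm$ are coordinate vectors for the eigenvalues $\pm b$.

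The vectors $w_j=U^jw$ have unit length, and $w_j\perp w_{j+1}$. Let
$$S_j=i\beta(w_jw_j^*-w_{j+1}w_{j+1}^*).$$
This equals $\beta(kv^*-vk^*)$ for $k=(w_j+w_{j+1})/\sqrt2$ and $v=-i(w_j-w_{j+1})/\sqrt2$. These vectors are orthonormal, and they are real in the real case. Thus $M_j^\pm=e^{\mp S_j}\Lambda e^{\pm S_j}$ belongs to $\mathcal M_1$, and
$$M_j^\pm w_j=be^{\pm2i\beta}w_{j+1}.$$

Take any admissible pair $P,A'$ in (8), and put $\kappa_j=|Pw_{j+1}|/|Pw_j|$. The linear functional
$$\Phi(Z)=\frac{(Pw_{j+1})^*Z\,Pw_j}{|Pw_{j+1}|\,|Pw_j|}$$
maps the ball into the disc and sends $PM_j^\pm P^{-1}$ to $\kappa_jbe^{\pm2i\beta}$. By (3), these two points are at distance $2h_j$, where
$$\sinh h_j=\frac{2\kappa_jb\sin2\beta}{1-\kappa_j^2b^2}.$$
One of them is at distance at least $h_j$ from $\Phi(A')$. By Schwarz–Pick, the maximum in (8) is at least $\tanh(h_j/2)$.

The numbers $|Pw_j|$ are bounded away from zero, so $\sup_j\kappa_j\ge1$. Since $\sinh R=2b/(1-b^2)$, it follows that $\sup_jh_j\ge h$.

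For $\beta>\pi/4$, the lower bound follows from the case $\beta=\pi/4$, and the upper bound is $\delta(0,Q\Lambda Q^*)=b$. ∎

Since $\ln\coth(h/2)=\operatorname{arsinh}(1/\sinh h)$, Theorems 1 and 2 give the number of rounds.

**Corollary 2.** *Let $0<\beta\le\pi/4$. For ADPTNet transitions, the least $d$ with $\mathcal E(d)\le\varepsilon$ is*
$$\frac{\ln(1/\varepsilon)}{\operatorname{arsinh}\big(1/(\sinh R\,\sin2\beta)\big)}+O(1),$$
*where the bounded term depends only on $\Lambda$ and $\beta$.*

### 4.4 A Single Rotation Plane

The hard instances in Theorem 1 rotate many planes at once. For the methods used in practice, one plane is enough to give the same or nearly the same bound. From here on, $0<\beta\le\pi/4$.

Call a method *linear* if its queried states and its output are fixed linear functions of the inputs and earlier answers. Its query times and functions $\varphi$ must also be fixed, with $\varphi(DMD^*)=D\varphi(M)D^*$ for all diagonal unitaries $D$. This includes (2) and (6) with diagonal kernels, as well as momentum, block-wise schedules and kernels that change between rounds.

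**Lemma 3.** *Suppose that linear $d$-round methods evaluate (1) with relative error at most $Cr^d$, for all $d$, all $T$ and all $M_t\in\mathcal M_1(\Lambda,\beta)$. Let $\lambda\ne\mu$ be eigenvalues of $\Lambda$. Then $r\ge\tanh(h_{\mathbb F}/2)$, where*
$$\sinh h_{\mathbb C}=\frac{|\lambda-\mu|\sin2\beta}{\sqrt{(1-|\lambda|^2)(1-|\mu|^2)}},\qquad\sinh h_{\mathbb R}=\frac{|\lambda-\mu|\sin2\beta}{2\sqrt{(1-\lambda)(1-\mu)}}.$$

*Proof.* Work in the coordinate plane of $\lambda$ and $\mu$. Let $M$ be the conjugate of $\operatorname{diag}(\lambda,\mu)$ by the real rotation through $\beta$. Both of its off-diagonal entries equal $g=\frac12(\lambda-\mu)\sin2\beta$. Put $z_0=e^\theta=\coth(h_{\mathbb F}/2)$, so that $\sinh\theta=1/\sinh h_{\mathbb F}$.

*Complex case.* Let $M(z)=D_zMD_z^{-1}$ with $D_z=\operatorname{diag}(1,z)$. Computing its determinant and Frobenius norm gives
$$\det\big(I-M(z_0)^*M(z_0)\big)=(1-|\lambda|^2)(1-|\mu|^2)-4|g|^2\sinh^2\theta=0.$$
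So there are unit vectors $x,y$ with $M(z_0)x=y$ and $M(z_0)^*y=x$. As $M(1/z_0)=M(z_0)^T$, also $M(1/z_0)\bar y=\bar x$.

A vector and its conjugate differ by a diagonal unitary. One can therefore choose diagonal unitaries $\Theta_t$ so that the steps
$$M_t(z)=\Theta_t\,M\big(z^{(-1)^t}\big)\,\Theta_t^*$$
have, at $z=z_0$, an impulse response of norm one at every time. The solution operator $\mathcal S_T(z):u\mapsto x$ then satisfies $\|\mathcal S_T(z_0)\|\ge\sqrt T$.

For $|z|=1$, these steps lie in $\mathcal M_1$, and each $\varphi(M_t(z))$ is a Laurent polynomial of degree at most one. The output of a linear $d$-round method thus has degree at most $d$. It approximates $\mathcal S_T(z)$ on the unit circle to within $C'r^d$, where $C'=C/(1-\|\Lambda\|)$.

Taking $d=|j|-1$ shows that the coefficient of $z^j$ in $\mathcal S_T$ has norm at most $C'r^{|j|-1}$ for $j\neq0$. The constant coefficient has norm at most $1/(1-\|\Lambda\|)$. If $rz_0<1$, then $\mathcal S_T(z_0)$ would be bounded uniformly in $T$, which is false.

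*Real case.* At each step rotate by $\sigma_t\beta$, where the $\sigma_t$ are independent signs with mean $(z+z^{-1})/2$ and $|z|=1$. Each $\varphi(M_t)$ is affine in $\sigma_t$, so the expected output has Laurent degree at most $d$.

The expected solution operator is that of the constant matrix $\bar M(z)$, obtained from $M$ by replacing $g$ with $g(z+z^{-1})/2$. Now
$$\det\big(I-\bar M(z_0)\big)=(1-\lambda)(1-\mu)-g^2\sinh^2\theta=0,$$
so $\bar M(z_0)$ has eigenvalue one. The same coefficient argument applies. ∎

Whenever two eigenvalues span a diameter of the smallest disc, $h_{\mathbb C}=h$. This holds for all real spectra. In general, two eigenvalues on its boundary subtend an angle of at least $2\pi/3$ at the centre, which gives $\sinh h_{\mathbb C}\ge\frac{\sqrt3}2\sinh h$.

For real rotations and the two extreme eigenvalues,
$$\sinh h_{\mathbb R}=\tfrac12\sqrt{(1+\lambda_{\max})(1+\lambda_{\min})}\ \sinh h. \tag{15}$$
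The prefactor is close to one for the slowly decaying positive spectra used to initialise state space models.

## 5 Results

### 5.1 The Cost of Standard Spectra

When $\sinh R\sin2\beta$ is large, Corollary 2 requires about that many rounds for each factor of $e$ in accuracy.

**Real spectra.** The extreme eigenvalues span a diameter of the smallest disc, so by (3),
$$\sinh R=\frac{\lambda_{\max}-\lambda_{\min}}{\sqrt{(1-\lambda_{\max}^2)(1-\lambda_{\min}^2)}}.$$
Let $\lambda_{\max}=e^{-1/\tau}$ with $\tau$ large. Then $\sinh R\sim\sqrt{\tau/2}$ if $\lambda_{\min}=0$, and $\sinh R\sim\tau$ if $\lambda_{\min}=-\lambda_{\max}$.

**S4D spectra.** Let $\lambda_j=e^{\Delta t\,\alpha_j}$ with a common step $\Delta t$ [19]. By Schwarz–Pick, $R$ is at most the hyperbolic radius of $\{\alpha_j\}$ in the left half-plane, which does not depend on $\Delta t$. In the half-plane,
$$\sinh\frac{\operatorname{dist}(\alpha,\alpha')}{2}=\frac{|\alpha-\alpha'|}{2\sqrt{\operatorname{Re}\alpha\operatorname{Re}\alpha'}}.$$

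For S4D-Real, $\alpha_j=-j$ with $1\le j\le n$, and so $\sinh R\le(n-1)/(2\sqrt n)$. For conjugate pairs $-\frac12\pm i\omega_j$ with largest frequency $\Omega$, one obtains $\sinh R\le2\Omega$. For S4D-Inv, $\Omega$ is of order $n^2$. Both bounds become equalities as $\Delta t\to0$.

Table 1 evaluates the formula. Its first row has the eigenvalue range of the sequence-length experiment in [1], with timescales from 20 to 20,000 steps.

| Spectrum | $\sinh R$ | $\beta=0.0125$ | $\beta=0.125$ |
|---|---:|---:|---:|
| Real, from $e^{-0.05}$ to $e^{-0.00005}$ | 15.8 | 1.4 | 9.1 |
| Real, from $-e^{-0.05}$ to $e^{-0.00005}$ | 633 | 36 | 360 |
| The pair $e^{-0.00005\pm0.05i}$ | 1,000 | 58 | 569 |
| Real, from $-e^{-0.00005}$ to $e^{-0.00005}$ | 20,000 | 1,150 | 11,400 |

**Table 1: Optimal Rounds per Decimal Digit of Accuracy.** The entries are rounded values from Corollary 2.

### 5.2 Comparison with Conv, Forward and Quasi-DEER

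**Lemma 4.** *Let $\Lambda$ be real. Let every $M_t$ equal the conjugate $M$ of $\Lambda$ by the rotation through $\beta$ in the plane of its extreme eigenvalues. Run (2) from $s=0$, and consider the worst relative error after $d$ rounds over all lengths and inputs.*

*(i) For every real diagonal kernel with $\|A\|<1$, it is at least $(\tanh h_{\mathbb R})^d$, with $h_{\mathbb R}$ as in (15).*

*(ii) For $A=\Lambda$, it is at least $(\zeta-1)^d$, where $\zeta\ge1$ solves*
$$\zeta+\zeta^{-1}=2+\chi,\qquad\chi=\frac{(\lambda_{\max}-\lambda_{\min})^2\sin^2\beta}{(1-\lambda_{\max})(1-\lambda_{\min})}.$$
*In particular, it grows exponentially if $\chi>1/2$.*

*Proof.* The initial error $-x$ can be any sequence. Each iteration applies a causal convolution with symbol $(I-zA)^{-1}z(M-A)$. The supremum over $T$ of the norm of its $d$-th power equals the maximum norm of the $d$-th power of the symbol on $|z|=1$. It is therefore at least $r^d$, where $r$ is the spectral radius of $I-(I-A)^{-1}(I-M)$. Restrict to the rotation plane.

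For (i), assume $r<1$. The symmetric matrix $G=(I-A)^{-1/2}(I-M)(I-A)^{-1/2}$ has eigenvalues in $[1-r,1+r]$. The ratio $\det G/(G_{11}G_{22})$ does not depend on $A$, and it equals $1-\tanh^2h_{\mathbb R}$. Hence
$$1-\tanh^2h_{\mathbb R}\ge\frac{4\det G}{(\operatorname{tr}G)^2}\ge1-r^2.$$

For (ii), the matrix $(I-\Lambda)^{-1}(I-M)$ has determinant one and trace $2+\chi$. Its eigenvalues are $\zeta^{\pm1}$. ∎

Because $M$ is constant, part (i) covers Forward-DEER, Quasi-DEER and their damped versions. Table 2 compares the methods. There is no conflict with the termination of DEER within $T$ iterations, since the rates here must hold at every length.

| Method | Worst-case factor per round | Rounds per digit |
|---|---:|---:|
| Conv-DEER with kernel $\Lambda$ | at least 16 | diverges |
| Iteration (2), any real diagonal kernel | at least 0.968 | at least 70 |
| Centred iteration (6) with kernel (14) | at most 0.777 | at most 9.1 |
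| Any linear method | at least 0.773 | at least 8.9 |

**Table 2: LinearADPTNet with One Real Rotation Plane.** The spectrum is the first row of Table 1, and $\beta=0.125$.

## 6 Discussion

**Motivation Revisited** A prescribed spectrum and an angle bound are enough to determine an optimal kernel in advance. That kernel is obtained by shrinking $\Lambda$ towards its hyperbolic centre. When the centre is zero, this is scalar damping by an explicit factor. For positive spectra, slow modes become faster and fast modes become slower. In Table 2, the layer has timescales from 20 to 20,000 steps, while the kernel has timescales from about 82 to 4,900.

**Memory and Parallelism Trade-Off** Long memory alone need not slow the optimal rate. Lengthening all continuous-time timescales by a common factor leaves their half-plane radius unchanged. The cost comes from coupling modes that are far apart in hyperbolic distance. Slow modes with opposite signs or different frequencies are especially far apart. This supports the option, used in [1], of moving oscillations out of $\Lambda$ and into positional embeddings.

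**Significance** Theorem 1 applies to any compact family of contracting transitions. For such a family, the search for the fastest parallel query method reduces to finding a circumcentre.

## 7 Future Work

**Limitations** All rates are worst-case and assume exact arithmetic. No experiments were run, and the random-input experiments in [1] show that typical behaviour can be much better. The lower bound for arbitrary methods concerns deterministic queries to wide steps. For a single rotation plane, it is proved for linear methods, with the losses stated after Lemma 3.

**State-Driven Rotations** Corollary 1 covers non-linear ADPTNet only when its step is a strict contraction, and it requires a local non-linear solve. The circumradius of the corresponding set of Jacobians is not computed here. The optimal rate when only forward evaluations are allowed also remains open.
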